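\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\e}{\varepsilon}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\norm}[1]{\left\Vert #1\right\Vert}
\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle}
\newcommand{\Enc}{\operatorname{Enc}}
\newcommand{\val}{\operatorname{val}}

\begin{document}

\title{The Learning Curve of Nearly Orthogonal Dictionaries}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A dictionary of $p$ unit vectors in $\R^n$ is fitted to $m$ signals, each to be approximated by $k$ of its elements. By how much can the squared error on new signals exceed the training error? For dictionaries with Babel function at most $\delta$, Vainsencher, Mannor and Bruckstein gave a bound of order $\sqrt{np/m}$, up to logarithms, and asked for lower bounds.

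We determine the worst case gap in all five parameters, up to logarithmic factors. For $\delta\le1/2$ and $p\ge2k$, in essentially every dimension in which such dictionaries exist, it is
\[
\sqrt{p/m}+\min\left\{\delta,\ \sqrt{pk/m},\ \delta\sqrt{np/m}\right\}.
\]
The learning curve therefore has a plateau whose height is the Babel function. In high dimension, accuracy $\e$ takes about $p/\e^2$ samples above the plateau and $pk/\e^2$ below it. The lower bound is purely statistical, but its proof uses probabilistically checkable proofs. We also show that the plateau disappears for bounded frames of coherence at most $1/(2k)$, and that in infinite dimension it never ends if signals are coded by orthogonal matching pursuit.
\end{abstract}

\section{Introduction}

A sparse representation approximates a signal $x\in\R^n$ by a few columns, or atoms, of a dictionary $D=(d_1,\dots,d_p)$. When $k$ atoms are allowed, the error is
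\[
h_D(x)=\min_{\norm a_0\le k}\norm{Da-x}.
\]
In dictionary learning, $D$ is chosen after seeing $m$ independent examples from an unknown distribution $\nu$. We write $E$ for expectation under $\nu$ and $E_m$ for the average over the examples. Methods such as K-SVD \citep{ksvd} reduce the training error without any promise of minimizing it, so a guarantee for their output should hold for a whole class $\mc D$ of dictionaries at once. The best such guarantee is the \emph{generalization gap}
\begin{equation}\label{eq:gap}
\Gamma(\mc D)=\sup_\nu\ \E\sup_{D\in\mc D}\left(Eh_D^2-E_mh_D^2\right),
\end{equation}
where $\E$ averages over the sample. Throughout, signals and atoms have unit length.

\citet{vmb} began the study of generalization for $k$ sparse representation, using the following measure of distance from orthogonality.

\begin{definition}[Babel function, \citealp{tropp}]
For $s<p$, let
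\[
\mu_s(D)=\max_i\ \max_{S\not\ni i,\ |S|=s}\ \sum_{j\in S}|\ip{d_i}{d_j}|.
\]
The number $\mu_1(D)$ is the \emph{coherence} of $D$. We set $\mc D_\delta=\{D:\mu_{k-1}(D)\le\delta\}$.
\end{definition}

They concluded that the Babel function governs generalization, and suggested regularizing it. Their bounds, however, depend on it only through $1/(1-\delta)$, and so barely distinguish $\delta=1/2$ from $\delta=0$. They left open the matter of lower bounds, and that of bounds for the coding algorithms used in practice.

We determine $\Gamma(\mc D_\delta)$ up to logarithmic factors. The answer supports their conclusion in a literal sense. Over a range of sample sizes whose endpoints differ by a factor of nearly $k$, the generalization gap \emph{equals} $\delta$ up to absolute constants.

\subsection{Background and related work}

Two kinds of upper bound were known for $\mc D_\delta$ with $\delta\le1/2$. We omit logarithmic factors in describing them.
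\begin{itemize}
\item Covering the space of dictionaries gives $\sqrt{np/m}$ \citep{vmb}. \citet{gribonval} extended this rate to restricted isometries and to many penalties; see also \citet{liu}.
\item The dimension free theory of \citet{maurer} gives $p\lambda/\sqrt m$ for coefficients of $l_1$ norm at most $\lambda$. Here one may take $\lambda=\sqrt{2k}$, which yields $p\sqrt{k/m}$.
\end{itemize}
Matching bounds are known for the related problems of vector quantization \citep{bll,cao} and projective clustering \citep[see][]{bucarelli}, in which a signal selects a single center or subspace. The lower bounds of \citet{jung} concern a different goal, the recovery of a generating dictionary.

Our upper bounds store different atoms with different, randomly chosen, precisions. This adapts randomized multilevel estimation \citep{rhee} and precision sampling \citep{ako}. Our lower bound hides labels in well separated vectors and reads them with a Lipschitz function, as \citet{magen} do for vector valued linear predictors. They are free to design that function. Ours has to be the representation error of a nearly orthogonal dictionary, and we obtain it from the short proofs of proximity of \citet{bs} and \citet{dinur}. Other borrowed tools are credited where they are used.

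\section{Results}\label{sec:res}

We assume throughout that $k\ge2$, $m\ge p\ge2k$ and $0<\delta\le1/2$. We allow $n=\infty$, meaning a separable Hilbert space. The letters $C,c$ denote positive absolute constants that may change from line to line, and
\[
L=\ln m,\qquad k_*=\min\{k,\ n\delta^2\}.
\]

\textbf{The learning curve under the Babel condition.}
Our main result is the following pair of bounds, proved in Sections~\ref{sec:cover} and~\ref{sec:babel}.

\begin{theorem}\label{thm:upper}
For every $n$,
\[
\Gamma(\mc D_\delta)\le CL^4\sqrt{\frac pm}+\min\left\{2\delta,\ CL^2\sqrt{\frac{pk_*}m}\right\}.
\]
\end{theorem}

\begin{theorem}\label{thm:lower}
If $n\ge C\min\{p,\ k^2\delta^{-2}\ln p\}$, then
\[
\Gamma(\mc D_\delta)\ge c\sqrt{\frac pm}+c\min\left\{\delta,\ (\ln 2k)^{-C}\sqrt{\frac{pk_*}m}\right\}.
\]
\end{theorem}

By the bounded differences inequality, each of our upper bounds on a gap also holds with probability $1-e^{-x}$ after adding $\sqrt{x/(2m)}$. The proof of Theorem~\ref{thm:upper} uses only that the restricted isometry constant of order $k$ is at most $\delta$. Both theorems therefore hold for that larger class as well.

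The condition on $n$ is close to the condition that $\mc D_\delta$ be nonempty. Indeed, the Gram matrix $G=D^\top D$ of any $D\in\mc D_\delta$ satisfies
\[
p^2/n\le\norm G_F^2\le p\left(1+\delta^2+p\delta^2/(k-1)^2\right),
\]
which forces $n\ge\frac16\min\{p,k^2/\delta^2\}$. In particular, $k_*$ is of order $k$ whenever $p>6n$.

\textbf{A plateau at height $\delta$.}
Suppose that $k_*=k$, and ignore logarithms. The gap falls as $\sqrt{p/m}$ until $m=p/\delta^2$. It then stays between $c\delta$ and $C\delta$ until $m=pk/\delta^2$, and afterwards falls as $\sqrt{pk/m}$. The number of samples needed for a gap of at most $\e\le c$ is thus
\[
p/\e^2\quad\text{if }\e\ge3\delta,\qquad\qquad pk/\e^2\quad\text{if }\e\le c\delta.
\]
Lowering the Babel function by a constant factor can save a factor of $k$ in data. The earlier bounds required $\min\{np,p^2k\}/\e^2$ samples in both regimes.

\textbf{Low coherence removes the plateau.}
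The Babel condition is usually viewed as a harmless relaxation of the condition $\mu_1(D)=O(1/k)$. For generalization the two differ. Let $\norm D$ denote the spectral norm, and for $B\ge1$ let
\[
\mc C_B=\{D:\mu_1(D)\le1/(2k),\ \norm D^2\le B\}\subset\mc D_{1/2}.
\]
For a tight frame, $\norm D^2$ is the redundancy $p/n$. The next theorem is proved in Appendix~A.

\begin{theorem}\label{thm:coherence}
For every $n$, we have $\Gamma(\mc C_B)\le CL\,(Bp/m)^{1/6}$.
\end{theorem}

For bounded $B$, any fixed accuracy is reached with a number of samples nearly linear in $p$, whatever $n$ and $k$ are. When $n\ge6p$, the dictionaries that prove Theorem~\ref{thm:lower} also have $\norm D^2\le3/2$. The separation is therefore due to coherence, and not to the frame bound.

\textbf{Generalization bounds for pursuit algorithms.}
In practice the support is usually chosen greedily, and $x$ is then projected on the chosen atoms. \emph{Thresholding} takes the $k$ atoms with largest $|\ip{d_j}x|$. \emph{Orthogonal matching pursuit} (OMP) adds, $k$ times, an unused atom most correlated with the residual of the current projection. Let $\Gamma_{\rm gr}$ be the gap~\eqref{eq:gap} with $h_D$ replaced by the error of either algorithm. Section~\ref{sec:pursuit} proves the following.

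\begin{theorem}\label{thm:pursuit}
For both algorithms and every $n$,
\[
\Gamma_{\rm gr}(\mc D_\delta)\le CL^4\sqrt{p/m}+13\delta.
\]
If $n\ge4p$, then
\[
\Gamma_{\rm gr}(\mc D_\delta)\ge c\sqrt{p/m}+c\,\delta\min\left\{1,\sqrt{np/(km)}\right\}.
\]
\end{theorem}

\textbf{Generalization bounds in feature spaces.}
With $n=\infty$, the upper bounds apply in the feature space of any kernel normalized by $\kappa(x,x)=1$. They need neither smoothness of the kernel nor a bound on the dimension of its domain. In this setting Theorem~\ref{thm:pursuit} is sharp up to logarithms: the worst case gap of a greedy coder is $\sqrt{p/m}+\delta$, which does not tend to zero.

\section{Covering numbers}\label{sec:cover}

This section proves Theorem~\ref{thm:upper}. For $z\in\R^p$, let $\norm z_{(k)}$ be the Euclidean norm of its $k$ entries of largest absolute value. Given $D$ and $x$, put $G=D^\top D$, $Q=G-I$ and $z=D^\top x$. We compare two functions:
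\begin{align}
f_D(x)&=1-h_D^2(x)=\max_{|S|\le k}z_S^\top G_S^{-1}z_S=\max_{\norm a_0\le k}\left(2\ip za-a^\top Ga\right),\label{eq:energy}\\
t_D(x)&=\norm z_{(k)}^2.\nonumber
\end{align}
If $D\in\mc D_\delta$ and $|S|\le k$, then Gershgorin's theorem places the spectrum of the principal submatrix $G_S$ in $[1-\delta,1+\delta]$. Hence $(1-\delta)f_D\le t_D\le(1+\delta)f_D$, and
\begin{equation}\label{eq:close}
|f_D-t_D|\le\delta,\qquad t_D\le3/2.
\end{equation}
An optimal $a$ has $\norm{Da}\le1$, so $\norm a\le\sqrt2$.

We bound covering numbers by counting bits. Fix signals $x_1,\dots,x_m$ and $\e\in[1/m,1]$. An \emph{$\e$ description} of a function is a string from which a fixed decoder, knowing the signals, recovers all $m$ values to within $C\e$. Descriptions of length at most $b$ give a $C\e$ cover of size at most $2^{b+1}$. Symmetrization and Dudley's truncated entropy integral \citep[see][]{srebro} then give the following.

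\begin{fact}\label{fact:dudley}
Let $\mc F$ be a class of functions into $[0,2]$, and let $V\ge1$. If on every sample, for all $\e\in[1/m,1]$, its members have $\e$ descriptions of length $V/\e^2$, then $\E\sup_{f\in\mc F}|Ef-E_mf|\le CL\sqrt{V/m}$. If the length is $V/\e^6$, the bound is $C(V/m)^{1/6}$.
\end{fact}

The cost of describing a single atom is well known \citep[compare][]{zhang}.

\begin{fact}\label{fact:atom}
For a unit vector $d$ and $0<\gamma\le8$, a string of $CL/\gamma^2$ bits determines every $\ip d{x_i}$ to within $\gamma$.
\end{fact}

\begin{proof}
Start from $w=0$. While $\pm\ip{d-w}{x_i}>\gamma$ for some $i$ and some sign, add $\pm\gamma x_i$ to $w$. Each step lowers $\norm{d-w}^2$ by at least $\gamma^2$. List the at most $1/\gamma^2$ signed indices.
\end{proof}

A typical coefficient has size $1/\sqrt k$, so the direct use of this fact costs about $k$ bits per atom. We combine it with a random projection of the Gram matrix, as in \citet{ak}.

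\begin{proposition}\label{prop:f}
For $D\in\mc D_\delta$, the function $f_D$ has an $\e$ description of length $CpkL^2/\e^2$.
\end{proposition}

\begin{proof}
Describe each atom with precision $\e/\sqrt k$. This determines $\ip{D^\top x_i}a$ to within $2\e$ for every $k$ sparse $a$ with $\norm a\le2$.

With positive probability, a normalized Gaussian matrix $R$ with $r=\lceil CkL/\e^2\rceil$ rows preserves squared norms up to a factor $1\pm\e$ on all $\binom pk$ spans of $k$ atoms \citep{bddw}. Store $RD$ with its entries rounded to multiples of $\e/\sqrt{rk}$, using $CrpL$ bits. This determines $a^\top Ga$ to within $C\e$ for the same vectors $a$. The decoder maximizes the resulting approximation of~\eqref{eq:energy} over these vectors.
\end{proof}

For $t_D$ the factor $k$ can be removed, although most atoms will then be described too coarsely to tell whether a signal uses them. The point is that $t_D$ is a minimum of sums over atoms, and a sum can be estimated from a few precise terms.

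Let $\gamma_l=8\cdot2^{-l}$, and let $\ell\le CL$ be the first index with $\gamma_\ell\le\e/\sqrt k$.

\begin{lemma}[Random precision]\label{lem:precision}
Let $N\ge m$, and consider a list of at most $N$ vectors $z\in\R^p$ with $\norm z_{(k)}\le8$. Suppose each comes with approximations $z^1,\dots,z^\ell$ satisfying $\norm{z^l-z}_\infty\le\gamma_l$. Put $\Lambda=CL^2\e^{-2}\ln N$, and draw independent levels $\lambda_1,\dots,\lambda_p\in\{0,\dots,\ell\}$ with
\[
P(\lambda_j\ge l)=\pi_l:=\min\{1,\Lambda\gamma_l^2\}.
\]
There is a fixed rule, reading only the levels and the numbers $z_j^l$ with $l\le\lambda_j$, that with probability at least $0.9$ computes $\norm z_{(k)}^2$ to within $C\e$ for every $z$ in the list.
\end{lemma}

\begin{proof}
We first build increasing lower estimates of $|z_j|$, which stop changing once their relative precision is about $\e$. Set $y_j^0=0$. Call step $l\ge1$ \emph{active} for $j$ if $\e y_j^{l-1}<\gamma_{l-1}$. Set
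\[
y_j^l=\max\{y_j^{l-1},\,|z_j^l|-\gamma_l\}
\]
at an active step, and $y_j^l=y_j^{l-1}$ otherwise. The active steps form an initial segment $1,\dots,l_0$, and $0\le|z_j|-y_j^l\le2\gamma_l$ for $0\le l\le l_0$. Either $l_0=\ell$ or $\gamma_{l_0}\le\e|z_j|$. So $y=y^\ell$ satisfies
\[
0\le|z_j|-y_j\le2\e|z_j|+2\e/\sqrt k,
\]
and it suffices to estimate $\norm y_{(k)}^2$.

For $\tau\ge0$ define
\[
\Delta_j^l(\tau)=\left((y_j^l)^2-\tau\right)_+-\left((y_j^{l-1})^2-\tau\right)_+.
\]
At an active step, $y_j^l-y_j^{l-1}\le4\gamma_l$ and $y_j^l\le6\gamma_l/\e$. At any other step the increment vanishes. Hence
\begin{equation}\label{eq:increments}
0\le\Delta_j^l(\tau)\le\min\{8\gamma_ly_j,\ 48\gamma_l^2/\e\}.
\end{equation}
The rule outputs the minimum, over all multiples $\tau$ of $\e/k$ in $[0,65/k]$, of
\[
M(\tau)=k\tau+\sum_{j=1}^p\ \sum_{l=1}^{\lambda_j}\Delta_j^l(\tau)/\pi_l.
\]

Let $T$ index $k$ largest entries of $y$. For fixed $l$ and $\tau$, consider the sum
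\[
\sum_{j\in T}\mathbf 1\{\lambda_j\ge l\}\,\Delta_j^l(\tau)/\pi_l.
\]
It is deterministic if $\pi_l=1$. Otherwise, by~\eqref{eq:increments}, its independent terms are at most $C/(\Lambda\e)$ and its variance is at most $C/\Lambda$. By Bernstein's inequality it is within $\e/\ell$ of its mean, except with probability $2\exp(-c\Lambda\e^2/\ell^2)$. There are at most $N^C$ triples $(z,l,\tau)$, so with probability $0.9$ this holds for all of them.

On that event, $k\tau$ plus the terms of $M(\tau)$ with $j\in T$ is within $\e$ of
\[
k\tau+\sum_{j\in T}(y_j^2-\tau)_+=\sum_{j\in T}\max\{y_j^2,\tau\}.
\]
The other terms are nonnegative, so $M(\tau)\ge\norm y_{(k)}^2-\e$ at every grid point. At the first grid point $\tau\ge\min_{j\in T}y_j^2$ the other terms vanish, and $M(\tau)\le\norm y_{(k)}^2+2\e$.
\end{proof}

\begin{proposition}\label{prop:t}
For $D\in\mc D_\delta$, the function $t_D$ has an $\e$ description of length $CpL^5/\e^2$. Consequently,
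\[
\E\sup_{D\in\mc D_\delta}|Et_D-E_mt_D|\le CL^4\sqrt{p/m}.
\]
\end{proposition}

\begin{proof}
Apply Lemma~\ref{lem:precision} to the $N=m$ vectors $D^\top x_i$, with approximations from Fact~\ref{fact:atom}. Store the levels and, for each atom $j$, its strings for the precisions $\gamma_1,\dots,\gamma_{\lambda_j}$. The expected length is at most
\[
CpL+p\sum_{l=1}^\ell\pi_l\,CL/\gamma_l^2\le Cp\Lambda L^2.
\]
With probability $0.9$ the length is at most ten times this. Some choice of levels therefore gives a description that is both short and accurate. Now apply Fact~\ref{fact:dudley}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Proposition~\ref{prop:t} and~\eqref{eq:close} give $\Gamma(\mc D_\delta)\le CL^4\sqrt{p/m}+2\delta$. Proposition~\ref{prop:f} and Fact~\ref{fact:dudley} give $\Gamma(\mc D_\delta)\le CL^2\sqrt{pk/m}$.

For finite $n$, we apply the covering argument of \citet{vmb} to the remainder $f_D-t_D$. Suppose corresponding atoms of $D,D'\in\mc D_\delta$ are within $\xi$ of each other. Then $|t_D-t_{D'}|\le C\sqrt k\,\xi$. The same holds for $f$, because optimal coefficients have $l_1$ norm at most $\sqrt{2k}$. Take a net of $\mc D_\delta$ with $\xi=1/\sqrt{km}$ and at most $(C/\xi)^{np}$ elements. Since $|f_D-t_D|\le\delta$, Hoeffding's inequality on the net gives
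\[
\E\sup_D|(E-E_m)(f_D-t_D)|\le C\delta\sqrt{npL/m}+C/\sqrt m.
\]
Adding the bound of Proposition~\ref{prop:t} completes the proof.
\end{proof}

\section{The Babel function as a lower bound}\label{sec:babel}

Say that a class \emph{shatters} a set of signals \emph{with gap $\gamma$} if there is a number $\theta$ with the following property. For every subset of the signals, some member of the class is at least $\theta+\gamma$ on the subset and at most $\theta$ on the rest. We use a standard consequence.

\begin{lemma}\label{lem:shatter}
If $\mc F$ shatters $M\ge2$ signals with gap $\gamma$ and $\nu$ is uniform on them, then
$\E\sup_{f\in\mc F}(Ef-E_mf)\ge c\gamma\min\{1,\sqrt{M/m}\}$.
\end{lemma}

\begin{proof}
Choose $f$ large exactly on the signals of empirical frequency below $1/M$. Then $Ef-E_mf$ is at least $\gamma$ times the total variation distance between $\nu$ and the empirical measure. This distance has mean $\frac M{2m}\E|X-m/M|$, where $X$ is binomial with parameters $m$ and $1/M$. If $m\le M$, use $P(X=0)\ge1/4$. Otherwise $X$ has variance $v\ge m/(2M)\ge1/2$ and fourth central moment at most $5v^2$, so H\"older's inequality gives $\E|X-m/M|\ge\sqrt{v/5}$.
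\end{proof}

Most of this section is spent on the following statement.

\begin{proposition}\label{prop:shatter}
If $k\ge C$ and $n$ is as in Theorem~\ref{thm:lower}, then $\{h_D^2:D\in\mc D_\delta\}$ shatters at least $c\,pk_*/(\delta^2\ln^Ck)$ signals with gap $c\delta$.
\end{proposition}

Here is the plan. We arrange the atoms in pairs and make a signal almost equally correlated with both members of $k$ pairs. Choosing a support then amounts to choosing $k$ signs. To first order in $\delta$, the best choice maximizes a quadratic polynomial in these signs. Its quadratic part comes from the Gram matrix, and its linear part from the correlations. We want the maximum to reveal any requested bit of a message of nearly $k$ bits held in the linear part.

Two constraints make this difficult. The Babel condition bounds the total interaction of each sign, and one bit has to move the maximum by a constant fraction of its range. Proofs of proximity let us meet both.

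\subsection{A quadratic form that looks up a bit}

We rely on two published results. Circuits have gates of fan-in two.

\begin{fact}[\citealp{spielman}]\label{fact:code}
There is a constant $\rho>0$ such that for every $b$ there is a map $\Enc:\{0,1\}^b\to\{0,1\}^r$, with $r\le Cb$, that is computed by a circuit of size $Cb$. Each codeword begins with its message, and distinct codewords differ in at least $\rho r$ places.
\end{fact}

\begin{fact}[\citealp{dinur}, building on \citealp{bs}]\label{fact:pcp}
For every $\rho'>0$ there are constants $q,C'$ and $\kappa>0$ with the following property. For every circuit of size $s\ge2$ with input bits $X$, there are auxiliary bits $Y$ and a list of at most $C's(\log_2s)^{C'}$ constraints, each on at most $q$ bits of $(X,Y)$, such that:
\begin{enumerate}
\item If the circuit accepts $X$, then some $Y$ satisfies every constraint.
\item If $X$ differs from every accepted input in at least a $\rho'$ fraction of places, then every $Y$ violates at least a $\kappa$ fraction of the constraints.
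\end{enumerate}
\end{fact}

Fact~\ref{fact:pcp} is the existence of assignment testers of quasilinear size, with their constant size alphabet written in binary.

\begin{lemma}\label{lem:gadget}
There is a constant $c_0>0$ such that for all sufficiently large $k$ one can find an integer $b$ with $k/\ln^Ck\le b\le k$, a number $\theta$, and:
\begin{itemize}
\item a symmetric $J\in\R^{k\times k}$ with zero diagonal and absolute row sums at most $1$;
\item vectors $v_1,\dots,v_b\in[-1,1]^k$;
\item for each $y\in\{0,1\}^b$, a random vector $u(y)\in[-1,1]^k$ that is a sum of two vectors, each having independent centered entries in $[-1,1]$.
\end{itemize}
Writing $\val(w)=\frac1k\max_{\sigma\in\{\pm1\}^k}(\sigma^\top J\sigma+\ip w\sigma)$, every realization of $u(y)$ satisfies
\[
\val(u(y)+v_i)=\theta\ \text{ if }y_i=1,\qquad\val(u(y)+v_i)\le\theta-c_0\ \text{ if }y_i=0.
\]
\end{lemma}

The randomness of $u(y)$ does not affect the lookup. It will keep the spectral norm small when many messages are stored together.

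\begin{proof}
A circuit of size $O(b)$ tests whether $X\in\{0,1\}^{2r}$ equals $(\Enc(y),\Enc(y'))$ for two messages that have a $1$ in a common position. Apply Fact~\ref{fact:pcp} to it with $\rho'=\rho/4$. For $b=\lceil k/\ln^Ck\rceil$, both $r$ and the number of constraints are $o(k)$. Repeat the whole list until its length $M$ lies in $[k/(2C_1),k/C_1]$, where $C_1$ is a large constant. For large $k$ we have $M\ge r$.

For each input bit $X_s$, add $\lfloor M/r\rfloor$ \emph{input constraints} $X_s=\alpha\oplus\beta$, each with two new variables $\alpha,\beta$. Given $y$ and $i$, the intended input is $X^*=(\Enc(y),\Enc(e_i))$. For each input constraint we prescribe the values $(\alpha,\beta)=(\omega,\omega\oplus X_s^*)$. On the first half of the input the bits $\omega$ are independent and uniform. On the second half they are zero.

Give every constraint its own copy of each of its variables, as in the degree reduction of \citet{py}. Let $\Pi$ be the sum of the following nonnegative penalties.
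\begin{enumerate}
\item For each constraint and each assignment violating it, introduce $q'-1$ slack bits, where $q'$ is the arity of the constraint. The penalty is $(d-1-\sum\text{slack bits})^2$, where $d$ is the Hamming distance from the constraint's copies to that assignment. It is an integer, and can be made zero exactly when $d\ge1$.
\item For a variable with $N$ copies, the penalty is $1/N$ times the number of disagreeing pairs of copies. It is at least half the number of copies in the minority.
\item Each $\alpha$ or $\beta$ that differs from its prescribed value incurs a penalty of $1$.
\end{enumerate}

There are $O(M)$ bits in all. For large $C_1$ we can add unused bits to make their number exactly $k$. Write them as signs $\sigma$. Then $\Pi$ is a multilinear polynomial of degree two, in which the coefficients of the terms containing any one sign have bounded absolute sum. So for an absolute constant $K$,
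\[
\Pi(\sigma)=K\left(k\theta-\sigma^\top J\sigma-\ip{u(y)+v_i}\sigma\right),
\]
with $J$, $u(y)$ and $v_i$ bounded as required. Here $u(y)$ collects the linear terms from penalties of the third kind on the first half of the input, and $v_i$ collects all other linear terms. Neither $J$ nor $\theta$ depends on $y$, $i$ or $\omega$. The entries of $u(y)$ belonging to the variables $\alpha$ are independent and centered, and so are those belonging to the variables $\beta$.

If $y_i=1$, the circuit accepts $X^*$, and $\min\Pi=0$.

If $y_i=0$, then $X^*$ is at distance at least $\rho r$ from every accepted input. Given $\sigma$, define $(X,Y)$ by majority vote over copies. Call a constraint \emph{spoiled} if it has a nonzero penalty of the first or third kind, or if one of its copies disagrees with the vote. At most $2\Pi(\sigma)$ constraints are spoiled. An unspoiled original constraint is satisfied by $(X,Y)$, and an unspoiled input constraint forces $X_s=X_s^*$.

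If $X$ differs from $X^*$ in at least $\rho r/2$ places, then at least $\rho M/4$ input constraints are spoiled. Otherwise $X$ is at relative distance at least $\rho/4$ from every accepted input, and at least $\kappa M$ original constraints are spoiled. In both cases $\Pi(\sigma)\ge ck$.
\end{proof}

\subsection{From quadratic forms to dictionaries}

\begin{proof}[Proof of Proposition~\ref{prop:shatter}]
Since $h_D^2=1-f_D$, it suffices to shatter with the functions $f_D$. Assume first that $n\ge6p$. Let $\eta=c_1\delta$ for a small constant $c_1$, and let
\[
A=\lfloor\min\{n/3,\ k/\delta^2\}\rfloor\ge k.
\]

\emph{The Gram matrix.} Form $\lfloor p/(2k)\rfloor$ blocks of $2k$ atoms. Index the atoms of block $\beta$ by $(\beta,s,\alpha)$, with $s\le k$ and $\alpha=\pm1$. Let $G=I+Q$, where
\[
Q_{(\beta,s,\alpha),(\beta,s',\alpha')}=-\eta\,\alpha\alpha'J_{ss'}
\]
and all other entries of $Q$ are zero. Its absolute row sums are at most $2\eta\le\delta/2$. Every dictionary with this Gram matrix belongs to $\mc D_\delta$ and has $\norm D^2\le3/2$.

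\emph{The messages.} Collect the blocks into groups of $\lfloor A/k\rfloor$, the last group possibly smaller. Give each group $A$ coordinates of its own, called \emph{addresses}. There are at most $A+p$ addresses in all. Suppose we are given a message $y^{\beta,j}\in\{0,1\}^b$ for every block $\beta$ and every address $j$ of its group. Draw the vectors $u^{\beta,j}=u(y^{\beta,j})$ independently. Define a matrix with rows indexed by addresses and columns by atoms:
\[
W_{j,(\beta,s,\alpha)}=\frac{\eta\,\alpha\,u_s^{\beta,j}}{4\sqrt k}
\]
when $j$ belongs to the group of $\beta$, and zero elsewhere.

The part of $W$ belonging to one group is $\frac\eta{4\sqrt k}(U,-U)$, where $U$ has $A$ rows and at most $A$ columns. The matrix $U$ is a sum of two matrices with independent, centered, bounded entries. Therefore $\E\norm U\le C\sqrt A$ \citep[Theorem 4.4.5]{vershynin}. In each group fix a realization that meets this bound. Different groups use disjoint rows and columns, so $\norm W\le C\eta\sqrt{A/k}\le Cc_1\le1/2$. Thus
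\begin{equation}\label{eq:dictionary}
D=\begin{pmatrix}\frac12I\\ W\\ \left(G-\frac14I-W^\top W\right)^{1/2}\end{pmatrix}
\end{equation}
is well defined, and its Gram matrix is $G$ whatever the messages are. Append one zero row. The total number of rows is at most $3p+A+1\le n$.

\emph{The signals.} There is a signal $x_{\beta,j,i}$ for each block $\beta$, each address $j$ of its group, and each $i\le b$. In the first part of~\eqref{eq:dictionary} it has the entries
\[
\frac1{2\sqrt k}\left(1+\frac\eta2\,\alpha\,(v_i)_s\right)\quad\text{at the coordinates }(\beta,s,\alpha).
\]
It has the entry $1/2$ at address $j$. These entries have total square less than $1$, and we use the appended coordinate to make the norm $1$. All other entries vanish. The signals do not depend on the messages, and their number is
\[
M=\lfloor p/(2k)\rfloor Ab\ge c\,pk_*/(\delta^2\ln^Ck).
\]

\emph{The errors.} Fix a signal $x=x_{\beta,j,i}$, and put $w=u^{\beta,j}+v_i$ and $z=D^\top x$. Then
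\[
z_{(\beta,s,\alpha)}=\frac1{4\sqrt k}\left(1+\frac\eta2\,\alpha\,w_s\right),
\]
while entries outside block $\beta$ have absolute value at most $\eta/(8\sqrt k)$. Since $G$ is block diagonal, atoms outside the block contribute $O(\eta^2)$ to~\eqref{eq:energy}.

For a set $S$ of at most $k$ atoms in the block, let $\sigma_s\in\{0,\pm1\}$ be the sum of those $\alpha$ with $(\beta,s,\alpha)\in S$. We have $G_S^{-1}=I-Q_S+O(\eta^2)$ in spectral norm, so
\[
z_S^\top G_S^{-1}z_S=\frac1{16k}\left(|S|+\eta\ip w\sigma+\eta\,\sigma^\top J\sigma\right)+O(\eta^2),
\]
with an absolute implied constant. A multilinear function on $[-1,1]^k$ attains its maximum at a vertex, and every vertex arises from a set of exactly $k$ atoms. Hence
\[
f_D(x)=\tfrac1{16}\left(1+\eta\val(w)\right)+O(\eta^2).
\]
The bits $y_i^{\beta,j}$ were arbitrary. By Lemma~\ref{lem:gadget}, if $c_1$ is small enough, the signals are shattered with gap $c_0\eta/32$.

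\emph{Lower dimensions.} Now let $n<6p$. The hypothesis then gives $n\ge Ck^2\delta^{-2}\ln p$. Carry out the construction in a larger space, with $A=\lfloor k/\delta^2\rfloor$, and note that $M\le pn\le6p^2$. Map all vectors to $\R^n$ by one Gaussian matrix, and normalize them.

Let $\zeta=c_2\delta$, with $c_2$ small compared with $c_0c_1$. Fix a labeling of the signals. By the Johnson--Lindenstrauss lemma, with probability greater than $1/2$, all inner products among the $M$ signals and the $p$ atoms for that labeling change by at most $\zeta/k$. In that case the Babel function is at most $2\eta+\zeta\le\delta$. Moreover, each $G_S$ and each $z_S$ changes by at most $\zeta$ in norm, so each value of $f_D$ changes by $O(\zeta)$.

Some matrix therefore works for more than $2^{M-1}$ labelings. By the Sauer--Shelah lemma, at least $M/2$ of the projected signals are shattered with gap $c_0\eta/64$.
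\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
There are $2p$ unit vectors $x_1,x_1',\dots,x_p,x_p'$ in $\R^n$ with pairwise inner products at most $\delta/k$ in absolute value. Take them orthonormal if $n\ge2p$, and random otherwise. Choosing one vector from each pair gives a dictionary in $\mc D_\delta$. If $x_j$ is chosen, then $f_D(x_j)=1$. If it is not, then $f_D(x_j)\le2\delta^2/k\le1/4$. So $p$ signals are shattered with gap $3/4$, and Lemma~\ref{lem:shatter} gives $\Gamma(\mc D_\delta)\ge c\sqrt{p/m}$.

This proves the theorem for bounded $k$. For larger $k$, Proposition~\ref{prop:shatter} and Lemma~\ref{lem:shatter} give the second term, and we average the two bounds.
\end{proof}

\section{Dictionary learning with pursuit algorithms}\label{sec:pursuit}

The error of a greedy coder is discontinuous in $D$, so a cover of the dictionaries does not give a cover of the errors. Instead we show that the energy it captures is close to $t_D$. Under a coherence assumption, a related guarantee for forward selection is due to \citet{dk}.

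\begin{lemma}\label{lem:omp}
Let $D\in\mc D_\delta$, and let $g_D(x)$ be the norm of the residual left by thresholding or OMP. Then
$t_D-12\delta\le1-g_D^2\le t_D+\delta$.
\end{lemma}

\begin{proof}
The upper bound follows from $g_D\ge h_D$ and~\eqref{eq:close}. Write $t=t_D(x)$, and let $T$ index $k$ largest entries of $|z|$. Thresholding captures $z_T^\top G_T^{-1}z_T\ge t/(1+\delta)\ge t-\delta$.

Suppose OMP selects $j_1,\dots,j_k$, and put $S_i=\{j_1,\dots,j_i\}$ and $S=S_k$. Enumerate $T$ as $l_1,\dots,l_k$ so that $l_i=j_i$ whenever $j_i\in T$. Then $l_i\notin S_{i-1}$. After $i$ steps the coefficients are $a^i=G_{S_i}^{-1}z_{S_i}$. Before step $i$, the residual has correlation $z_{l_i}-\xi_i$ with atom $l_i$, where
\[
\xi_i=\sum_{j\in S_{i-1}}Q_{l_ij}\,a_j^{i-1}.
\]
By the greedy choice, step $i$ lowers the squared residual by at least $(z_{l_i}-\xi_i)^2$.

Taking absolute values entrywise, the Neumann series shows that every $|a^i|$ is dominated by the single vector $w=(I-|Q_S|)^{-1}|z_S|$. Its norm is at most $2\sqrt t$. The matrix $|Q_{T,S}|$ has row and column sums at most $\mu_k(D)\le2\delta$, and hence spectral norm at most $2\delta$. Therefore $\norm\xi\le4\delta\sqrt t$. The captured energy is at least $t-2\sqrt t\norm\xi\ge t-12\delta$.
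\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pursuit}]
The upper bound follows from Lemma~\ref{lem:omp} and Proposition~\ref{prop:t}. The orthonormal example in the proof of Theorem~\ref{thm:lower} gives the lower bound $c\sqrt{p/m}$ for both algorithms.

For the other term we may take $n$ finite. Form $\lfloor p/(2k)\rfloor$ blocks, each with $k$ \emph{plain} and $k$ \emph{coupled} atoms. Distinct coupled atoms of the same block have inner product $-\delta/(k-1)$, and all other pairs are orthogonal. Use~\eqref{eq:dictionary} with $n-2p$ addresses, shared by all blocks. Given labels $y_{\beta,j}=\pm1$, let row $j$ of $W$ equal $\xi y_{\beta,j}$ on the plain atoms of block $\beta$, and zero on atoms that are not plain. Here $\xi>0$ is sufficiently small.

The signal $x_{\beta,j}$ has entries $1/(2\sqrt k)$ on the coordinates of block $\beta$ in the first part of~\eqref{eq:dictionary}, and $1/\sqrt2$ at address $j$. Its correlation is $1/(4\sqrt k)$ with the coupled atoms of its block and $1/(4\sqrt k)+\xi y_{\beta,j}/\sqrt2$ with the plain ones. Its other correlations are at most $\xi$ in absolute value.

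If $y_{\beta,j}=1$, both algorithms select the plain atoms, and the captured energy tends to $1/16$ as $\xi\to0$. If $y_{\beta,j}=-1$, both select the coupled atoms. For OMP this holds because the coupled atoms already selected have equal positive coefficients, which raises the residual correlation of the remaining ones. The captured energy is then $1/(16(1-\delta))$.

Thus at least $np/(8k)$ signals are shattered with gap $\delta/32$, and Lemma~\ref{lem:shatter} applies.
\end{proof}

\section{Conclusions}

The results give a quantitative reason to regularize the Babel function. Once it is below the target accuracy by a constant factor, a number of examples nearly linear in the number of atoms suffices. This holds in every dimension, for every sparsity level, and for both optimal and greedy coding. When the Babel function is well above the target accuracy and the dimension is high, uniform guarantees cost a further factor of $k$ for optimal coding. For greedy coding they must then depend on the dimension.

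Several questions remain. Our lower bounds concern uniform convergence, so they do not exclude a particular learner that does better. They transfer to the unsquared error $h_D$, but we have proved the matching upper bounds only for $h_D^2$. The constants inherited from Fact~\ref{fact:pcp} are large, so the plateau is established only for large $k$. Finally, we do not know the best exponent in Theorem~\ref{thm:coherence}, or whether its dependence on $B$ is needed.

\appendix
\section*{Appendix A: generalization under low coherence}

We prove Theorem~\ref{thm:coherence}. We may assume $B\le p$. By Fact~\ref{fact:dudley}, it suffices to give $f_D$ an $\e$ description of length $CBpL^6/\e^6$ for each $D\in\mc C_B$. Proposition~\ref{prop:f} does so when $k\le1/\e$, so we assume $\mu:=1/(2k)\le\e$.

When every interaction is weak, their total effect can be guessed from a few atoms. This is the idea behind approximation schemes for dense problems \citep{akk,barman}. It will reduce $f_D$ to quantities covered by Lemma~\ref{lem:precision}.

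\medskip\noindent\textbf{Step 1: interactions that can be stored atom by atom.}
We use a weak regularity argument \citep{fk,ttv}. Let $\mc U$ consist of the $k$ sparse vectors of norm at most $1$ with entries in $(\e/\sqrt k)\mathbb Z$. Start from $F=0$. While $\pm u^\top(Q-F)u>\e$ for some $u\in\mc U$ and some sign, add $\pm\e uu^\top$ to $F$, set the diagonal to zero, and clip the entries to $[-\mu,\mu]$.

The last two operations are the Frobenius projection onto a convex set containing $Q$. Each round therefore lowers $\norm{Q-F}_F^2$ by at least $\e^2$. Since $\norm Q_F^2\le Bp$, there are at most $Bp/\e^2$ rounds.

Every $k$ sparse unit vector is within $\e$ of a member of $\mc U$ supported inside its support. Also, every $k\times k$ submatrix of $Q-F$ has spectral norm at most $1$. So the final matrix satisfies $|a^\top(Q-F)a|\le3\e\norm a^2$ for all $k$ sparse $a$. For a signal with correlations $z$, put
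\[
f'=\max_{\norm a_0\le k}\left(2\ip za-\norm a^2-a^\top Fa\right).
\]
A maximizer $a^*$ has $\norm{a^*}\le2\norm z_{(k)}\le3$. Hence $|f'-f_D(x)|\le C\e$.

The \emph{record} of atom $j$ lists the rounds in which $u_j\ne0$, together with the sign and the value $u_j$. The records of $j$ and $j'$ determine $F_{jj'}$. All records together occupy at most $CBpkL/\e^2$ bits.

\medskip\noindent\textbf{Step 2: linearizing the interaction.}
For $v,w\in\R^p$ of $l_1$ norm at most $10\sqrt k$, define
\begin{align*}
\psi(a,v,w)&=2\ip za-\norm a^2-v^\top Fa-w^\top F(a-v),\\
\Psi(v,w)&=\max_{\norm a_0\le k}\psi(a,v,w)=\norm{z-\tfrac12F(v+w)}_{(k)}^2+w^\top Fv.
\end{align*}
Let $\mc A$ be the set of $k$ sparse vectors of norm at most $5$, and let $\mc K$ be its convex hull. We claim that for every such $v$,
\[
\min_{w\in\mc K}\Psi(v,w)\le f'+25\mu.\tag{A.1}
\]

For $w\in\mc K$, the maximizing $a$ has norm at most $\sqrt{3/2}+15/4<5$, so it lies in $\mc A$. As $\psi$ is affine in $w$, the minimax theorem gives a random $a\in\mc A$ such that $\min_{\mc K}\Psi(v,\cdot)\le\E\psi(a,v,w)$ for all $w\in\mc K$. Taking $w=\bar a:=\E a$ yields
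\[
\min_{\mc K}\Psi(v,\cdot)\le2\ip z{\bar a}-\E\norm a^2-\bar a^\top F\bar a.\tag{A.2}
\]
Choose $q_j\in[P(a_j\ne0),1]$ with $\sum_jq_j=k$, and let $b_j=\bar a_j/q_j$, with $0/0=0$. By Cauchy--Schwarz, $\sum_jq_jb_j^2\le\E\norm a^2\le25$.

There are $\{0,1\}$ valued variables $Z_j$ with means $q_j$, sum exactly $k$, and pairwise nonpositive covariances \citep{srinivasan}. Since their sum is constant,
\[
\sum_{j'\ne j}|\operatorname{Cov}(Z_j,Z_{j'})|=\operatorname{Var}Z_j\le q_j.
\]
The $k$ sparse vector $a'=(Z_jb_j)_j$ has mean $\bar a$ and satisfies $\E\norm{a'}^2\le\E\norm a^2$. Because $F$ has zero diagonal,
\[
\left|\E\,a'^\top Fa'-\bar a^\top F\bar a\right|\le\mu\sum_{j\ne j'}|b_jb_{j'}|\,|\operatorname{Cov}(Z_j,Z_{j'})|\le\mu\sum_jq_jb_j^2\le25\mu.
\]
The objective defining $f'$ is at most $f'$ at every realization of $a'$. Averaging and comparing with (A.2) proves (A.1).

\medskip\noindent\textbf{Step 3: a small set of guesses.}
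Write $\norm v_*=\sqrt k\norm{Fv}_\infty$, and let $s=\lceil CL/\e^2\rceil$. For a set $\Omega$ of atoms, let $\mc N_\Omega$ consist of all averages of $s$ vectors from $\{0\}\cup\{\pm10\sqrt k\,e_j:j\in\Omega\}$.

Any $v$ supported on $\Omega$ with $\norm v_1\le10\sqrt k$ is the mean of a random vector from the latter set. Average $s$ independent copies, and apply Hoeffding's inequality to the $p$ coordinates of the image under $F$. This shows that $v$ is within $\e$ of $\mc N_\Omega$ in $\norm\cdot_*$. Taking $\Omega$ to be all atoms, we see that $\mc K$ contains a $2\e$ net of size at most $(2p+1)^s$.

Now put each atom in $\Omega$ independently with probability
\[
\rho=\min\{1,\ CL^2/(k\e^4)\}.
\]
For $v$ in the net, delete the entries larger than $1/(\e\sqrt k)$ in absolute value, and call the result $v'$. The deleted entries have $l_1$ norm at most $25\e\sqrt k$, so $\norm{v-v'}_*\le13\e$. Let $v''$ be $v'/\rho$ restricted to $\Omega$.

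Each coordinate of $\sqrt kFv''$, and also $\norm{v''}_1/\sqrt k$, is a sum of independent terms bounded by $1/(k\rho\e)$, with variance at most $25/(k\rho)$. These sums are deterministic if $\rho=1$. Otherwise, by Bernstein's inequality, each is within $\e$ of its mean except with probability $2\exp(-ck\rho\e^2)$. A union bound shows that with probability $0.9$, throughout the net, $\norm{v''-v'}_*\le\e$ and $\norm{v''}_1\le6\sqrt k$.

On this event, every vector of $\mc K$ is within $C\e$ of $\mc N_\Omega$ in $\norm\cdot_*$. It follows that for every signal,
\[
\left|f'-\max_{v\in\mc N_\Omega}\ \min_{w\in\mc N_\Omega}\Psi(v,w)\right|\le C\e.\tag{A.3}
\]
For one direction, replace the minimizer $w$ in (A.1) by a nearby member of $\mc N_\Omega$. This changes $\Psi$ by at most $C\e$. For the other, take $v\in\mc N_\Omega$ near $a^*$. Then for every $w\in\mc N_\Omega$,
\[
\Psi(v,w)\ge\psi(a^*,v,w)=f'+(a^*-w)^\top F(a^*-v)\ge f'-C\e.
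\]

\medskip\noindent\textbf{Step 4: the description.}
Store $\Omega$ and the records of its atoms. These determine $w^\top Fv$ for all $v,w\in\mc N_\Omega$. Apply Lemma~\ref{lem:precision} to the vectors
\[
D^\top x_i-\tfrac12F(v+w),\qquad i\le m,\quad v,w\in\mc N_\Omega.
\]
We may take $N=m(2p+1)^{2s}$, so that $\Lambda\le CL^4/\e^4$. The entries of $\frac12F(v+w)$ are at most $5/\sqrt k$ in absolute value, so the norm hypothesis of the lemma holds.

At level $l$, approximate $\ip{d_j}{x_i}$ to within $\gamma_l/2$ using Fact~\ref{fact:atom}. If $\gamma_l\ge10/\sqrt k$, ignore the term involving $F$. Otherwise compute that term exactly, which requires storing the record of $j$.

As in Proposition~\ref{prop:t}, the levels and the strings from Fact~\ref{fact:atom} have expected length at most $Cp\Lambda L^2\le CpL^6/\e^4$. Each record is stored with probability at most $\rho+100\Lambda/k$, so the stored records have expected length at most $CBpL^5/\e^6$.

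With positive probability, (A.3) holds, Lemma~\ref{lem:precision} succeeds, and the total length is at most ten times its mean. The decoder then evaluates the max-min expression in (A.3) and recovers every $f_D(x_i)$ to within $C\e$. The description has length at most $CBpL^6/\e^6$, as required.\qed

\end{document}
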